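# The Price of Linear Dependence in Contraction-Gauge Preconditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how close a contraction gauge $AB=(AT)(T^{-1}B)$ can bring the dithered error of a quantized $m\times K\times n$ product to its nuclear-norm floor. The best previous guarantee exceeds the floor by a factor $O(\log(K(m+n)))$. For every choice of dimensions and ranks, we show that the worst-case factor is
$$\Theta\big(\log(2+\min\{r,s\})\big),$$
where $r$ is the rank of $AB$ and $s$ counts the linear dependencies among the rows of $A$ and the columns of $B$. In particular, every square invertible pair has a gauge within a universal constant of the floor. On such pairs, balancing followed by the best rotation can still lose a factor of order $\log K$.

The upper bound rests on a Grothendieck-type factorization with no spare inner dimension. Every $K\times K$ matrix $C$ is a product of two $K\times K$ matrices whose squared row and column ranges, respectively, sum to $O(\|C\|_*/K)$. The result is an existence theorem; we give no efficient algorithm.

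**Table 1. Notation.**

| Symbol | Meaning |
|---|---|
| $C=AB$; $N=m+n$ | Nonzero product; number of quantized vectors |
| $r$; $\sigma_1\ge\sigma_2\ge\cdots$ | Rank and singular values of $C$, with $\sigma_i=0$ for $i>r$ |
| $C_{[t]}$ | SVD of $C$ truncated to $t$ terms |
| $\lVert\cdot\rVert$; $\lVert\cdot\rVert_*$ | Euclidean or operator norm; nuclear norm |
| $P_H$; $R^+$ | Orthogonal projection onto $H$; pseudoinverse |
| $\lesssim$, $\gtrsim$ | Inequality up to a universal constant |

## 1 Introduction

Let $A\in\mathbb R^{m\times K}$ and $B\in\mathbb R^{K\times n}$ be rounded to low precision before they are multiplied. Sao et al. (2026a) precondition this computation with a *contraction gauge*: an invertible $T$ that replaces the pair by $(AT,T^{-1}B)$. They analyze diagonal and orthogonal families and leave the full group $\mathrm{GL}(K)$ open.

Their sequel (Sao et al., 2026b) proves that no gauge lowers the leading error below a floor proportional to $\|AB\|_*^2/K$. It also shows that balancing and rotating comes within $O(\log(K(m+n)))$ of that floor. We call the ratio of error to floor the *overhead*, and we ask when its logarithm is necessary.

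The answer depends on the *dependency count*
$$s=(m-\operatorname{rank}A)+(n-\operatorname{rank}B).$$
A gauge preserves every exact linear relation among the rows of $A$ and among the columns of $B$. Up to a constant, these relations are the only obstacle to reaching the floor.

| Factors | Gauges allowed | Worst-case optimal overhead |
|---|---|---|
| Any prescribed dimensions and ranks | All | $\Theta(\log(2+\min\{r,s\}))$ |
| Square invertible | All | $\Theta(1)$ |
| Square invertible | Balancing, then any rotation | $\Theta(\log K)$ |

**Upper bounds.** Only the largest $s$ singular values of the product incur a logarithm (Theorem 4.1). When $s=0$, the nuclear norm determines the optimal error of every instance up to a constant. For square invertible factors, the gauge can have condition number at most $12\operatorname{cond}(A)\operatorname{cond}(B)$ (Corollary 4.2).

**Lower bounds.** The dependence on $r$ and $s$ is sharp for all admissible dimensions and ranks (Theorem 4.3). A related example shows that minimizing the factor energies first can forfeit a logarithmic gain (Proposition 4.4).

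**Factorization.** The main step is a flat factorization with exactly as many terms as the rank (Theorem 5.1). We remove one spectral band at a time by exact rank reduction, and we mix the resulting columns along an adaptively grown binary tree.

**Scope.** We work with subtractive dither, one scale per vector, and gauges that may depend on both factors. We make no claim about deterministic rounding, and our constants are large.

## 2 Related Work

**Balancing and rotation.** The closest work is Sao et al. (2026b), which supplies the floor and the logarithmic guarantee. It comes within a factor of two of the floor when the output indices may also be rotated. We leave those indices fixed. WUSH (Chen et al., 2025) and CAT (Federici et al., 2026) also combine second-moment balancing with Hadamard mixing. Proposition 4.4 shows a limit of exact balancing in the present model.

**Bounded factorizations.** Grothendieck's theorem represents inner products between two families of unit vectors as correlations of uniformly bounded functions. Kashin's (1977) decomposition yields such a representation with inner dimension a constant multiple of the rank; see Pisier (1986, 2012). Lyubarskii and Vershynin (2010) apply redundant representations of this kind to quantization. These methods need spare coordinates, which a gauge on a square invertible pair does not have. We know of no earlier dimension-free bound for arbitrary square matrices without redundancy.

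**Gram realizations.** Kashin and Szarek (2003) show that preserving the entire Gram matrix of $N$ unit vectors can require functions of size $\sqrt{\log N}$. Our lower bound is related in spirit, but it concerns summed ranges and allows all linear maps. A recent preprint (arXiv:2612.49548) gives logarithmic upper bounds for Gram realizations with as few coordinates as the rank. It uses an equalization step like our Lemma 5.4. That idea goes back to Olevskii (1975).

**Tools.** We use Wedderburn's rank reduction (see Chu et al., 1995), Gordon's (1988) escape inequality, and the Borsuk–Ulam theorem. Lemma 5.2 is related to the bounds on sections of zonotopes by Heck et al. (2022). Freezing coordinates at a threshold is a standard device in discrepancy theory (Lovett and Meka, 2012).

## 3 The Error Model and Its Floor

For a matrix $X$, let
$$\rho(X)=\sum_i\|X_{i,:}\|_\infty^2 .$$
Quantize $X=AT$ with one scale per row and $Y=T^{-1}B$ with one scale per column. Under independent, non-overloading subtractive dither, each entry has error variance $c$ times the squared range of its vector. The leading and full expected squared product errors are (Sao et al., 2026b, Lemma 3.2)
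$$\mathcal E(T)=c\big[\rho(X)\|Y\|_F^2+\rho(Y^\top)\|X\|_F^2\big],\qquad 
\mathcal E_{\rm full}(T)=\mathcal E(T)+Kc^2\rho(X)\rho(Y^\top).\tag{1}$$

Define the overhead and its optimum by
$$\Gamma(T)=\frac{K\,\mathcal E(T)}{2c\,\|C\|_*^2},\qquad \Gamma^\star(A,B)=\inf_{T\in \mathrm{GL}(K)}\Gamma(T).$$
The inequalities $K\rho(X)\ge\|X\|_F^2$ and $\|X\|_F\|Y\|_F\ge\|XY\|_*$ give the known floors
$$\Gamma(T)\ge1,\qquad \mathcal E_{\rm full}(T)\ge\frac{2c+c^2}{K}\|C\|_*^2.\tag{2}$$

We store a factorization $C=XY$ as the stacked matrix $Z=\binom{X}{Y^\top}$, which has $N$ rows. Replacing $Z$ by $ZU$ with $U$ orthogonal preserves the product. Placing stacked matrices side by side adds their products. Equation (1) implies
$$\mathcal E(T)\le c\,\rho(Z)\|Z\|_F^2.\tag{3}$$

## 4 Dependencies Determine the Worst-Case Overhead

### 4.1 Only the spectral head pays a logarithm

A random rotation flattens the first $t$ singular directions at a cost of order $\log(2+t)$. The remaining directions can be flattened at constant cost once their singular values are at most $\|C\|_*/s$.

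**Theorem 4.1 (Head/tail upper bound).** *For every pair $(A,B)$ and every integer $0\le t\le K$,*
$$\Gamma^\star(A,B)\lesssim 1+\frac{s\,\sigma_{t+1}+\log(2+t)\sum_{i\le t}\sigma_i}{\|C\|_*}.$$
*In particular, $\Gamma^\star(A,B)\lesssim\log(2+\min\{r,s\})$.*

The choice $t=0$ gives constant overhead whenever $s\lesssim\|C\|_*/\|C\|$. Dependencies are therefore harmless when their number is comparable to the effective rank. With no dependencies, no spectral condition is needed.

**Corollary 4.2 (Independent rows and columns).** *If $s=0$, some gauge satisfies*
$$\mathcal E_{\rm full}(T)\lesssim \frac{2c+c^2}{K}\|C\|_*^2\quad\text{and}\quad\Gamma(T)\lesssim1 .$$
*If $A$ and $B$ are square and invertible, it can be chosen with $\operatorname{cond}(T)\le12\operatorname{cond}(A)\operatorname{cond}(B)$.*

### 4.2 A matching lower bound

When many rows lie in a small subspace, no linear map can flatten most of them without inflating the opposite factor. Extra contraction coordinates do not help.

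**Theorem 4.3 (Sharpness).** *Fix any attainable values of $m,K,n,\operatorname{rank}A,\operatorname{rank}B$, and $r\ge1$. Some pair with these values has*
$$\Gamma^\star(A,B)\gtrsim\log(2+\min\{r,s\}).$$

The worst case over full-rank factors of a given shape is thus
$$\Theta\Big(\log\big(2+\min\{m,\;n,\;K,\;(m-K)_++(n-K)_+\}\big)\Big).$$
For example, appending $s\le K$ rows to a square problem raises the worst-case overhead from a constant to $\Theta(\log(2+s))$.

### 4.3 Balancing can lose a logarithmic factor

Call a gauge *balanced* if it minimizes $\|AT\|_F\|T^{-1}B\|_F$. A balanced gauge stays balanced after any rotation.

**Proposition 4.4 (Failure of balanced gauges).** *For every sufficiently large $K$ and every $\chi\ge1$, there are invertible $K\times K$ factors with $A^\top A=BB^\top$ such that*
$$\operatorname{cond}(T)\le\chi\quad\Longrightarrow\quad\Gamma(T)\gtrsim\log K.$$
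*The constant does not depend on $\chi$, and the bound covers every balanced gauge.*

Corollary 4.2 applies to the same pairs. On them, accepting a constant factor more energy saves a factor of order $\log K$ in error.

## 5 Flat Factorization at the Exact Rank

The upper bounds follow from a statement about a single matrix.

**Theorem 5.1 (Flat factorization).** *Let $C\in\mathbb R^{m\times n}$ have rank $r\ge1$. There is a factorization $C=XY$ of inner dimension $r$ whose stacked matrix satisfies*
$$r\,\rho(Z)\lesssim\|C\|_*+(N-2r)\|C\|,\qquad \|Z\|_F^2\le12\|C\|_*,\qquad\|Z\|^2\le12\|C\|.$$

With only $r$ terms available, every rank-one term must lower the rank of the residual. Each term therefore constrains all later ones. In addition, the ranges from different spectral scales must not add up. The next two subsections treat these difficulties in turn.

### 5.1 Removing one spectral band

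The first lemma finds a vector close to a given subspace that obeys many exact constraints. Its entries are controlled by fixed weights, and it can avoid any set of small weight. Put $\kappa_0=160^{-2}$.

**Lemma 5.2 (Flat vectors under constraints).** *Let $H,\mathcal N\subseteq\mathbb R^N$ be orthogonal subspaces with $d=\dim H\ge1$ and $\dim\mathcal N\le Md$, where $M\ge2$. There is a probability vector $\pi$ on $[N]$ with the following property. For every set $F$ with $\pi(F)\le\kappa_0/M$ and every subspace $L$ of codimension less than $d/2$, some $z\in L\cap\mathcal N^\perp$ satisfies*
$$z|_F=0,\qquad\|P_Hz\|=1,\qquad\|z-P_Hz\|\le M^{-1/2},\qquad z_i^2\lesssim\pi_i\log M\quad(i\in[N]).$$

Rank reduction also imposes one quadratic equation on each column. We solve it by adding a small component along the *smallest* singular directions, where the pseudoinverse is largest.

**Lemma 5.3 (Band elimination).** *Let $R\in\mathbb R^{m\times n}$ have rank $\ell$ and $\|R\|\le\theta$. Let $1\le d\le\ell$ and $D=N-2\ell+22d$. The $d$ columns of a stacked matrix $Z=\binom X{Y^\top}$ can be produced one at a time, in batches, as follows.*

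1. *A batch that begins with $d'$ columns outstanding contains $\lceil d'/10\rceil$ columns. Its class $j=\lceil\log_2(D/d')\rceil\ge5$ and a probability vector $\pi$ are known when it begins.*
2. *Before each column, any set $F$ with $\pi(F)\le2^{-j-10}\kappa_0$ may be prescribed. The column $z$ then vanishes on $F$ and satisfies $z_i^2\lesssim j\theta\pi_i$.*
3. *Whichever sets are prescribed,*
$$\operatorname{rank}(R-XY)=\ell-d,\qquad\|XY-R_{[d]}\|\le\theta/8,\qquad\|Z\|^2\le3\theta .$$

### 5.2 Mixing the bands

To compare columns of unequal size, define the *envelope*
$$\operatorname{env}(Z)=\inf\{\|u\|\|w\|:\ u,w\ge0,\ |Z_{ik}|\le u_iw_k\text{ for all }i,k\}.$$
If $Z$ has $k$ columns, then $\operatorname{env}(Z)^2\le k\rho(Z)$. A rotation reverses this inequality up to a constant.

**Lemma 5.4 (Concatenation and equalization).** *We have $\operatorname{env}([Z_1,\dots,Z_q])\le\sum_j\operatorname{env}(Z_j)$. If $Z$ has $k$ columns, some $U\in\mathrm O(k)$ satisfies $k\rho(ZU)\le25\operatorname{env}(Z)^2$.*

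Concatenation adds the square roots of the band energies, which loses too much when there are many bands. The freedom to prescribe zeros lets us add the energies themselves.

**Lemma 5.5 (Adaptive mixing).** *Fix $0<\kappa<1$. Suppose finitely many columns arrive in batches. At the start of batch $b$ we learn its size, a number $a_b$, and a probability vector $\pi_b$. Before each column we name a set $F$ with $\pi_b(F)\le\kappa$. The column then vanishes on $F$ and satisfies $z_i^2\le a_b\pi_{b,i}$. All these data may depend on earlier choices.*

*Let $k_b$ be the number of columns in batches $1,\dots,b$. The sets can be named so that the final matrix $Z$ satisfies, for some orthogonal $U$,*
$$\operatorname{env}(ZU)^2\lesssim\log(4/\kappa)\sum_bk_ba_b.$$

We apply Lemma 5.5 separately to each class $j$. The resulting envelopes decay like $j2^{-j/2}$, so the classes can then be concatenated.

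## 6 Discussion

### 6.1 Quantized-copy count

Suppose $B$ has independent columns and the rows of $A$ split into $g$ independent sets $I$. Give each set its own gauge. By Corollary 4.2, the total leading error is $\lesssim(c/K)\sum_I\|C_{I,:}\|_*^2$.

Write $C=X_0Y_0$ with $\|X_0\|_F^2=\|Y_0\|_F^2=\|C\|_*$. Then
$$\sum_I\|C_{I,:}\|_*^2\le\sum_I\|(X_0)_{I,:}\|_F^2\|Y_0\|_F^2=\|C\|_*^2.$$
For rows in general position, $\lceil m/K\rceil$ quantized copies of $B$ therefore remove the logarithm.

### 6.2 Outer rotations

Rotating the output indices brings the optimal overhead to at most two (Sao et al., 2026b, Theorem 6.1). Our bounds identify the largest possible benefit of that freedom as $\Theta(\log(2+\min\{r,s\}))$.

## 7 Extensions

**Open problems.** Lemma 5.2 uses the Borsuk–Ulam theorem, and we do not know whether a constant-overhead gauge for square invertible factors can be found in polynomial time. The best constant in Corollary 4.2 is also unknown. Finally, one may ask for a uniform version of Theorem 5.1 for square matrices, with the largest entry in place of summed ranges and the $\gamma_2$ norm in place of the nuclear norm.

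## 8 Conclusion

The worst-case gap between the best contraction gauge and the nuclear-norm floor is logarithmic in the smaller of the product rank and the dependency count. For square invertible factors the gap is a constant, although balancing and rotation cannot always attain it.

## Appendix A. Standard Facts

**(F1) Gaussian Poincaré inequality.** A 1-Lipschitz function of a standard Gaussian vector has variance at most one.

**(F2) Gordon's inequality** (Gordon, 1988). Let $S$ be a nonempty closed subset of a Euclidean unit sphere. Let $g$ be a standard Gaussian vector and $\Phi$ a standard Gaussian matrix with $k$ rows. Then
$$\mathbb E\min_{p\in S}\|\Phi p\|\ge \frac{k}{\sqrt{k+1}}-\mathbb E\max_{p\in S}\langle p,g\rangle .$$

**(F3) Borsuk–Ulam theorem.** If $q<\dim E$, every continuous odd map from the unit sphere of $E$ to $\mathbb R^q$ has a zero.

**(F4) Vapnik–Chervonenkis inequality** (Devroye et al., 1996, Chapters 12–13). Suppose a class of sets cuts out at most $\Pi$ subsets of any $q$ points. With probability at least $1-8\Pi e^{-q\epsilon^2/32}$, the frequency of every set among $q$ i.i.d. samples is within $\epsilon$ of its probability. For halfspaces in $\mathbb R^d$, one may take $\Pi=(q+1)^{d+1}$.

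## Appendix B. Proofs

We prove the results of Section 5 first.

### Lemma 5.2 (flat vectors under constraints)

Let $W=H\oplus\mathcal N$ and $\Lambda=P_H+\sqrt M\,P_{\mathcal N}$. Let $g$ be standard Gaussian in $W$, and put $G=P_Hg+M^{-1/2}P_{\mathcal N}g$, so that $\Lambda G=g$. The variances $v_i=\mathbb EG_i^2$ have sum $v\in[d,2d]$. Set $\pi_i=v_i/v$.

Fix $F$ and $L$. Put $a=\sqrt d/20$, and define $\tau>0$ by $e^{-\tau^2/2}=\kappa_0/M$. Consider the compact symmetric convex set
$$\mathcal Q=\Big\{z:\ z|_F=0,\quad |z_i|\le\tau\sqrt{v_i}\ \text{ for all } i,\quad\|P_{W^\perp}z\|\le\frac a{2\sqrt M}\Big\}.$$

*Clipping.* Obtain $\bar G$ from $G$ by zeroing the coordinates in $F$ and clipping each other coordinate at $\pm\tau\sqrt{v_i}$. A standard normal $\xi$ satisfies $\mathbb E(|\xi|-\tau)_+^2\le e^{-\tau^2/2}$. Hence
$$\mathbb E\|G-\bar G\|^2\le v\big(\pi(F)+e^{-\tau^2/2}\big)\le\frac{4d\kappa_0}M=\frac{a^2}{16M}.$$
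With probability at least $3/4$, we therefore have $\|G-\bar G\|\le a/(2\sqrt M)$. On this event, $\bar G\in\mathcal Q$ and $\|g-\Lambda\bar G\|\le a$.

*Avoiding thin directions.* Let
$$S=\{p\in W:\ \|p\|=1,\ \max_{z\in\mathcal Q}\langle p,\Lambda z\rangle\le a\}.$$
We claim that some subspace $E\subseteq W$ with $\dim E\ge\dim\mathcal N+d/2$ misses $S$. If $S$ is empty, take $E=W$.

Otherwise put $f(g)=\max_{p\in S}\langle p,g\rangle$. The clipping step gives $\Pr(f\le2a)\ge3/4$. Since $S$ is symmetric and $\Pr(|\xi|\le1)<3/4$, this forces $2a>1$, so $d>100$. By (F1) and Chebyshev's inequality,
$$\mathbb Ef\le2a+2\le6a=0.3\sqrt d.$$
For $k=\lfloor d/2\rfloor$, we have $k/\sqrt{k+1}>0.3\sqrt d$. By (F2), some linear map $W\to\mathbb R^k$ has no zero on $S$. Its kernel is the required $E$.

*Imposing the constraints.* Choose $\epsilon>0$ with $\epsilon\|z\|^2\le a/2$ on $\mathcal Q$. For a unit vector $p\in E$, let $z(p)$ maximize $\langle p,\Lambda z\rangle-\epsilon\|z\|^2$ over $\mathcal Q$. This is the point of $\mathcal Q$ nearest to $\Lambda p/(2\epsilon)$, so it is continuous and odd in $p$. Since $p\notin S$, we have $\langle p,\Lambda z(p)\rangle\ge a/2$.

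Membership in $L\cap\mathcal N^\perp$ imposes fewer than $\dim E$ linear equations. By (F3), some $z=z(p)$ satisfies all of them. For this vector, $\Lambda z=P_Hz$, so $\|P_Hz\|\ge a/2$. Also $z-P_Hz=P_{W^\perp}z$. After division by $\|P_Hz\|$, the remainder has norm at most $M^{-1/2}$, and
$$z_i^2\le4\tau^2v_i/a^2\le3200\,\tau^2\pi_i\lesssim\pi_i\log M.\qquad\square$$

### Lemma 5.3 (band elimination)

*Setup.* In this proof, write the SVD of $R$ as $\sum_{a\le\ell}\sigma_ap_aq_a^\top$. Split $[\ell]$ into consecutive intervals $I_1,I_2,I_3$ with $|I_1|=d$ and $|I_3|=\min\{8d,\ell-d\}$. In $\mathbb R^m\times\mathbb R^n$, define
$$V_\nu=\operatorname{span}\{(p_a,0),(0,q_a):a\in I_\nu\},\qquad H_\nu=\operatorname{span}\{(p_a,q_a):a\in I_\nu\}.$$
The spaces $V_\nu$ are mutually orthogonal, and $\operatorname{codim}V_2\le D-4d$.

The bilinear form
$$\beta\big((x,y),(x',y')\big)=y'^\top R^+x$$
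vanishes when its arguments lie in different spaces $V_\nu$. On $H_1$ it is an inner product, with $\|h\|^2\le2\theta\beta(h,h)$.

We construct columns $z_k=h_k+e_k$, with $h_k\in H_1$ and $e_k\in V_2\oplus V_3$, such that
$$\beta(h_k,h_l)=\delta_{kl},\qquad\beta(e_k,e_l)=0,\qquad e_k\perp e_l\ \ (k\ne l),\qquad\|e_k\|\le\sqrt\theta/20.\tag{4}$$
The second condition includes $k=l$.

Each completed $e_l=(x,y)$ supplies four *test vectors* in $V_2\oplus V_3$:
$$(x,0),\qquad(0,y),\qquad((R^+)^\top y,0),\qquad(0,R^+x).$$
Let $\mathcal G_k$ be the span of the test vectors with $l<k$. Any $e\in\mathcal G_k^\perp$ satisfies $e\perp e_l$ and $\beta(e,e_l)=\beta(e_l,e)=0$ for $l<k$. The space $\mathcal G_k^\perp$ is invariant under $J_\alpha(x,y)=(x,\alpha y)$.

*Starting a batch.* Suppose a batch of class $j$ begins at index $k_0$. Put $M=2^{j+9}$ and $\epsilon=M^{-1/2}\le1/128$. Let
$$H=\{h\in H_1:\beta(h,h_l)=0\text{ for }l<k_0\},\qquad\mathcal N=\big(H\oplus(V_2\cap\mathcal G_{k_0}^\perp)\big)^\perp.$$
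Then $\dim H=d'$ and $\dim\mathcal N\le D\le Md'$. Lemma 5.2 supplies weights $\pi'$.

If $I_2\ne\emptyset$, then $\dim H_3=8d$. A second application of Lemma 5.2, to $H_3$ and $(H_3\oplus V_2)^\perp$ with the same $M$, supplies weights $\pi''$. If $I_2=\emptyset$, set $\pi''=\pi'$. Announce $\pi=(\pi'+\pi'')/2$. Every permitted $F$ has mass at most $\kappa_0/M$ under both $\pi'$ and $\pi''$.

*The linear conditions.* To produce column $k$, let $L$ consist of the vectors $z$ that, for each $k_0\le l<k$, satisfy $\beta(z,h_l)=0$ and are orthogonal to the test vectors of $e_l$. Its codimension is at most $5(\lceil d'/10\rceil-1)<d'/2$. The first application gives $z'=h+e'$, vanishing on $F$, with
$$h\in H_1,\qquad\|h\|=1,\qquad\beta(h,h_l)=0\ \ (l<k),\qquad e'\in V_2\cap\mathcal G_k^\perp,\qquad\|e'\|\le\epsilon .$$
If $I_2=\emptyset$, then $e'=0$, and we set $e=0$.

*The quadratic condition.* If $I_2\neq\emptyset$, use the second application with $L=\mathcal G_k^\perp$, whose codimension is less than $4d$. It gives $z''=h''+e''\in\mathcal G_k^\perp$, vanishing on $F$. Here $h''\in H_3$ is a unit vector, $e''\in V_2$, and $\|e''\|\le\epsilon$. For $|\alpha|\le1$, put
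$$e(\alpha)=e'+2\epsilon J_\alpha z''\in\mathcal G_k^\perp\cap(V_2\oplus V_3).$$
Its $V_2$-component $w=e'+2\epsilon J_\alpha e''$ has norm at most $2\epsilon$, and
$$\beta(e(\alpha),e(\alpha))=4\epsilon^2\alpha\,\beta(h'',h'')+\beta(w,w).$$

Let $\sigma_*=\min_{a\in I_2}\sigma_a$. The singular values indexed by $I_3$ are at most $\sigma_*$, so
$$|\beta(w,w)|\le\frac{\|w\|^2}{2\sigma_*}\le\frac{2\epsilon^2}{\sigma_*}\le4\epsilon^2\beta(h'',h'').$$
Thus $\beta(e(\alpha),e(\alpha))$ is nonnegative at $\alpha=1$ and nonpositive at $\alpha=-1$. Choose $\alpha$ where it vanishes, and set $e=e(\alpha)$. Then $\|e\|\le4\epsilon$.

In both cases, define $z_k=(h+e)/\sqrt{\beta(h,h)}$. The scaling factor is at most $\sqrt{2\theta}$, and $4\sqrt2/128<1/20$, so (4) holds. The column vanishes on $F$. The coordinate bounds for $z'$ and $z''$ give $z_{k,i}^2\lesssim\theta\pi_i\log M\lesssim j\theta\pi_i$.

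*The completed band.* Write $R_{[d]}=P\Sigma Q^\top$. By (4),
$$Z=\binom{P\Sigma^{1/2}}{Q\Sigma^{1/2}}O+E,\qquad O\in\mathrm O(d),\qquad\|E\|\le\sqrt\theta/20.$$
Hence $\|XY-R_{[d]}\|\le(2/20+1/400)\theta\le\theta/8$, and $\|Z\|^2\le(\sqrt2+1/20)^2\theta\le3\theta$.

Equation (4) also gives $YR^+X=I_d$. The columns of $X$ lie in the column space of $R$, and the rows of $Y$ lie in its row space. Therefore $R-XY$ annihilates both $\ker R$ and the $d$ independent columns of $R^+X$, which are orthogonal to $\ker R$. Its rank is at most $\ell-d$. Equality holds because $\operatorname{rank}XY\le d$. $\square$

### Lemma 5.4 (concatenation and equalization)

Given envelope vectors $u^j,w^j$ for $Z_j$, rescale them so that $\|u^j\|=\|w^j\|$. Let $u_i^2=\sum_j(u^j_i)^2$, and let $w$ concatenate the $w^j$. These vectors bound the concatenated matrix, and $\|u\|\|w\|=\sum_j\|u^j\|\|w^j\|$. This proves the first claim.

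For the second claim, take envelope vectors with $\|w\|=1$. Call column $l$ *heavy* if $kw_l^2>2$, and *light* otherwise. For each heavy column, choose a power of two $2^a\in(kw_l^2/2,\,kw_l^2]$. These numbers sum to at most $k$. We can therefore form disjoint blocks, each containing one heavy column and $2^a-1$ light ones.

Apply the orthogonal Haar wavelet matrix within each block, assigning its constant basis vector to the heavy column. Each output contains the heavy column with coefficient $2^{-a/2}$. For each $1\le q\le a$, it also contains one light column with coefficient $\pm2^{-q/2}$. Its $i$th entry thus has magnitude at most
$$u_i\sqrt{2/k}\,\Big(1+\sum_{q\ge1}2^{-q/2}\Big)\le4.9\,u_i/\sqrt k .$$
Unused light columns satisfy the same bound. Choosing $u,w$ near the infimum completes the proof. $\square$

### Lemma 5.5 (adaptive mixing)

Put
$$\tau=\sqrt{2\log(4/\kappa)},\qquad V_{b,i}=4\sum_{b'\le b}k_{b'}a_{b'}\pi_{b',i}.$$
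We maintain a set of *leaves* $(\mu,S)$, with vectors $S\in\mathbb R^N$ and masses $\mu$ summing to one. The columns $\sqrt\mu\,S$ will be an orthogonal transform of the columns received so far.

For the first column $z$, name $F=\emptyset$ and create the leaf $(1,z)$. Each later column $z$ splits one leaf:
$$(\mu,S)\longmapsto(\mu/2,\ S+z/\sqrt\mu),\quad(\mu/2,\ S-z/\sqrt\mu).$$
This is an orthogonal transform of the two columns $\sqrt\mu\,S$ and $z$.

During batch $b$, the *frozen set* of a leaf is $\{i:|S_i|>\tau\sqrt{V_{b,i}}\}$. A leaf is *good* if this set has $\pi_b$-mass at most $\kappa$. Our rule selects a good leaf of largest mass, names its frozen set, and splits it. We show by induction that a good leaf of mass at least $1/(2k_b)$ always exists.

Each leaf vector is a signed sum of increments along its ancestry, including the first column. Let $v_i$ be the sum of the squared $i$th coordinates of these increments. The ancestors split during batch $b'$ have reciprocal masses that are distinct powers of two. By induction each is at most $2k_{b'}$, so they sum to at most $4k_{b'}-1$. Allowing one more unit for the first column gives $v_i\le V_{b,i}$ at every leaf.

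For every real $\lambda$ and every $i$,
$$\sum_{\text{leaves}}\mu\cosh(\lambda S_i)\,e^{-\lambda^2v_i/2}\le1.$$
Indeed, $\cosh y\le e^{y^2/2}$ gives the initial case. Together with $\cosh(x+y)+\cosh(x-y)=2\cosh x\cosh y$, it shows that a split cannot increase the sum.

If $V_{b,i}>0$, take $\lambda=\tau/\sqrt{V_{b,i}}$. The leaves at which $i$ is frozen then have total mass at most $2e^{-\tau^2/2}=\kappa/2$. If $V_{b,i}=0$, coordinate $i$ is frozen nowhere. Averaging over $i\sim\pi_b$ and applying Markov's inequality shows that the good leaves have total mass at least $1/2$. There are at most $k_b$ leaves, which completes the induction.

A split leaves frozen coordinates unchanged. It changes any other coordinate by at most $\sqrt{2k_ba_b\pi_{b,i}}\le\sqrt{V_{b,i}}$. Since $V_{b,i}$ is nondecreasing in $b$, we always have $|S_i|\le(\tau+1)\sqrt{V_{b,i}}$. After the last batch, take $u_i=(\tau+1)\sqrt{V_{b,i}}$ and let $w$ list the numbers $\sqrt\mu$. Then
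$$\|u\|^2\|w\|^2=4(\tau+1)^2\sum_bk_ba_b.\qquad\square$$

### Theorem 5.1 (flat factorization)

*Phases.* Set $R_0=C$ and $\theta_p=(3/4)^p\|C\|$. We maintain $\|R_p\|\le\theta_p$. Let $d_p$ count the singular values of $R_p$ above $\theta_p/2$. If $d_p=0$, put $R_{p+1}=R_p$. Otherwise apply Lemma 5.3 with $d=d_p$ and $\theta=\theta_p$, and put $R_{p+1}=R_p-X_pY_p$. The sets $F$ are specified below.

The difference $X_pY_p-(R_p)_{[d_p]}$ has norm at most $\theta_p/8$ and rank at most $2d_p$. Hence
$$\|R_{p+1}\|\le\tfrac58\theta_p\le\theta_{p+1},\qquad\|R_{p+1}\|_*\le\|R_p\|_*-\tfrac14d_p\theta_p .$$
The rank drops by $d_p$ in phase $p$. A nonzero residual cannot stay unchanged forever, because $\theta_p\to0$. The process therefore ends with a factorization of $C$ having exactly $r$ columns, and
$$\sum_pd_p\theta_p\le4\|C\|_*.$$
Its stacked matrix satisfies
$$\|Z\|_F^2\le\sum_p3d_p\theta_p\le12\|C\|_*,\qquad\|Z\|^2\le\sum_p3\theta_p\le12\|C\|.$$
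Orthogonal mixing preserves both bounds.

In phase $p$, the parameter of Lemma 5.3 is $D_p=N-2r+2\sum_{p'<p}d_{p'}+22d_p$. Summing geometric series gives
$$\Psi:=\sum_pD_p\theta_p\le4(N-2r)\|C\|+28\sum_pd_p\theta_p\le4(N-2r)\|C\|+112\|C\|_*.\tag{5}$$

*Classes.* For each $j$, run one instance of Lemma 5.5 on the class-$j$ batches from all phases. Use $\kappa=2^{-j-10}\kappa_0$, and let $a_b$ be the constant multiple of $j\theta_p$ supplied by Lemma 5.3. These instances name the sets $F$.

A class-$j$ batch in phase $p$ has $2^{-j}D_p\le d'<2^{1-j}D_p$. The phase therefore contains fewer than $2^{1-j}D_p$ columns of that class. Each batch multiplies $d'$ by at most $0.9$, and $0.9^7<1/2$, so the phase contains at most seven such batches. Consequently,
$$\sum_{b\text{ of class }j}k_ba_b\lesssim j2^{-j}\sum_p\theta_p\sum_{p'\le p}D_{p'}\le4j2^{-j}\Psi .$$

By Lemma 5.5, the mixed class-$j$ columns have envelope $\lesssim j2^{-j/2}\sqrt\Psi$. These bounds sum to $O(\sqrt\Psi)$. Concatenating the classes and equalizing by Lemma 5.4 gives $r\rho(Z)\lesssim\Psi$. Equation (5) completes the proof. $\square$

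### Theorem 4.1 and Corollary 4.2 (upper bounds)

*Factors of rank $K$.* First suppose $\operatorname{rank}A=\operatorname{rank}B=K$. Then $r=K$ and $s=N-2K$. Split $C$ into the head $C_{[t]}=P\Sigma Q^\top$ and the tail $C-C_{[t]}$, omitting either if it is zero.

For the head, take $Z_1=\binom{P\Sigma^{1/2}}{Q\Sigma^{1/2}}O$ with $O$ uniformly distributed in $\mathrm O(t)$. A uniform unit vector $\omega\in\mathbb R^t$ has $t\,\mathbb E\|\omega\|_\infty^2\lesssim\log(2+t)$. Some $O$ therefore gives
$$\operatorname{env}(Z_1)^2\le t\rho(Z_1)\lesssim\log(2+t)\sum_{i\le t}\sigma_i .$$

The tail has rank $K-t$. Theorem 5.1 and the bound $t\sigma_{t+1}\le\|C\|_*$ give a factorization $Z_2$ with
$$\operatorname{env}(Z_2)^2\lesssim\|C\|_*+(s+2t)\sigma_{t+1}\lesssim\|C\|_*+s\sigma_{t+1}.$$
Applying Lemma 5.4 to $[Z_1,Z_2]$ yields a factorization $C=XY$ of inner dimension $K$ with
$$K\rho(Z)\lesssim\|C\|_*+s\sigma_{t+1}+\log(2+t)\sum_{i\le t}\sigma_i,\qquad\|Z\|_F^2\le12\|C\|_*.\tag{6}$$

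The matrices $X$, $C$, and $A$ have the same column space. Thus $X=AT$ for an invertible $T$, and $ATY=AB$ forces $Y=T^{-1}B$. Equations (3) and (6) give the bound in Theorem 4.1.

*General factors.* Append $K-\operatorname{rank}A$ rows to $A$ and $K-\operatorname{rank}B$ columns to $B$ so that both have rank $K$. Scale the new vectors by $\eta>0$. The dependency count does not change. For any fixed $T$, deleting the new vectors can only decrease each term in (1). As $\eta\to0$, the singular values of the augmented product converge to those of $C$, so the bound follows.

For $t=\min\{r,s\}$ we have $s\sigma_{t+1}\le\|C\|_*$. This gives the logarithmic form.

*The corollary.* When $s=t=0$, equation (6) reads $K\rho(Z)\lesssim\|C\|_*$. The last term of (1) is then at most $Kc^2\rho(Z)^2\lesssim c^2\|C\|_*^2/K$. This bound also survives augmentation with small $\eta$.

For square invertible factors, use Theorem 5.1 directly. Then $T=A^{-1}X$ and $T^{-1}=YB^{-1}$, so
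$$\operatorname{cond}(T)\le\|A^{-1}\|\|B^{-1}\|\|Z\|^2\le12\operatorname{cond}(A)\operatorname{cond}(B).$$

The statement in the abstract is Theorem 5.1 when $C$ is invertible. It extends to singular $C$ by taking a convergent subsequence of the bounded factors of invertible approximations. $\square$

### Theorem 4.3 (sharpness)

*A hard block.* We first show that there is a universal $d_0\ge2$ with the following property. For $d\ge d_0$ and $m_0\ge d^3$, some $G\in\mathbb R^{m_0\times d}$ of rank $d$ satisfies
$$K\rho(GW)\|Y\|_F^2\ge\frac{\log d}{16}\|G\|_*^2\tag{7}$$
for every $K$ and all $W\in\mathbb R^{d\times K}$, $Y\in\mathbb R^{K\times d}$ with $WY=I_d$.

Draw $G$ with independent standard Gaussian rows. Intersections of at most $d+1$ halfspaces cut out at most $(m_0+1)^{(d+1)^2}$ subsets of $m_0$ points. By (F4), with probability tending to one as $d\to\infty$, uniformly in $m_0\ge d^3$, every such intersection contains a fraction of the rows within $1/4$ of its Gaussian measure.

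Also, $\|G\|_F^2\le2m_0d$ with probability at least $1/2$, and $G$ has rank $d$ almost surely. Fix $G$ with all three properties. Then $\|G\|_*^2\le2m_0d^2$.

Let $WY=I_d$, and put $\gamma=d/(2\sqrt K\|Y\|_F)$. Every subspace $E\subseteq\mathbb R^d$ of dimension at least $d/2$ satisfies
$$d/2\le\operatorname{tr}(P_EWY)\le\|P_EW\|_F\|Y\|_F.$$
Some column of $W$ therefore has a projection of length at least $\gamma$ onto $E$. Choosing greedily, we obtain $q=\lceil d/2\rceil$ columns $w_1,\dots,w_q$, each at distance at least $\gamma$ from the span of its predecessors.

For standard Gaussian $g$, the conditional law of $\langle g,w_l\rangle$ given the earlier inner products is Gaussian with standard deviation at least $\gamma$. A centered interval has the largest probability when the mean is zero. For large $d$, it follows that
$$\Pr\Big(\max_l|\langle g,w_l\rangle|\le\gamma\sqrt{\log d}\Big)\le(1-d^{-2/3})^q\le\tfrac14 .$$
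This event is an intersection of $2q\le d+1$ halfspaces, so it contains at most half the rows of $G$. Hence $\rho(GW)\ge\frac12m_0\gamma^2\log d$, which proves (7).

*Prescribed ranks.* Let $a$ and $b$ be the prescribed ranks of $A$ and $B$. By transposing the product if needed, assume $m-a\ge s/2$. Put $d=\min\{r,\lfloor(m-a)^{1/3}\rfloor\}$. If $d<d_0$, then $\min\{r,s\}$ is bounded and (2) suffices.

Otherwise take $G$ as above with $m_0=d+m-a$. Let $e_k$ be the coordinate vectors of $\mathbb R^K$, and define the factors as follows.

- The rows of $A$ are those of $[G,0]$, followed by $\eta e_k^\top$ for $d<k\le a$.
- The columns of $B$ are $e_1,\dots,e_d$, then $\eta e_k$ for $d<k\le r$ and for $a<k\le a+b-r$, and then $n-b$ zero columns.

Sylvester's rank inequality gives $a+b-r\le K$, so these vectors exist. The pair has the prescribed dimensions and ranks. For small $\eta>0$,
$$\|AB\|_*=\|G\|_*+(r-d)\eta^2\le\sqrt2\,\|G\|_*.$$

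Given $T$, let $W$ be its first $d$ rows and $Y$ the first $d$ columns of $T^{-1}$. Then $WY=I_d$ and $\mathcal E(T)\ge c\rho(GW)\|Y\|_F^2$. By (7),
$$\Gamma(T)\ge\frac{\log d}{64}\gtrsim\log(2+\min\{r,s\}).\qquad\square$$

### Proposition 4.4 (failure of balanced gauges)

Take $G$ from (7) with $m_0=K$ and $d=\lfloor K^{1/3}\rfloor$. Write its thin SVD as $G=P_0\Sigma Q^\top$, and extend $P_0$ to $P\in\mathrm O(K)$. Put
$$A_\eta=P\operatorname{diag}(\Sigma^{1/2},\eta I),\qquad B_\eta=\operatorname{diag}(\Sigma^{1/2}Q^\top,\eta I).$$
For $\eta>0$ both matrices are invertible, and $A_\eta^\top A_\eta=B_\eta B_\eta^\top=:M$.

At $\eta=0$, every gauge gives $A_0T=GW$ and $T^{-1}B_0=[Y,0]$, where
$$W=Q\Sigma^{-1/2}T_{[d],:},\qquad Y=(T^{-1})_{:,[d]}\Sigma^{1/2}Q^\top .$$
Since $WY=I_d$, equation (7) gives $\Gamma(T)\ge(\log d)/32$.

The overhead is unchanged by scaling $T$, and the set $\{T:\|T\|=1,\ \operatorname{cond}(T)\le\chi\}$ is compact. By continuity, $\Gamma(T)\ge(\log d)/64$ throughout this set for all sufficiently small $\eta>0$.

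Finally, Cauchy–Schwarz gives
$$\|A_\eta T\|_F\|T^{-1}B_\eta\|_F=\|M^{1/2}T\|_F\|M^{1/2}T^{-\top}\|_F\ge\operatorname{tr}M,$$
with equality exactly when $TT^\top$ is a multiple of the identity. Every balanced gauge therefore has condition number one. $\square$
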